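# Box-integrality and network design in series–parallel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a connected graph $G=(V,E)$ and a proper function $f:2^V\to\mathbb Z_+$, a cover of $f$ is a family of edges, with repetitions allowed, having at least $f(S)$ members in each cut $\delta(S)$. We prove that the convex hull of the covers is box-integer for every proper function if and only if $G$ is series–parallel. In this case, every totally dual integral system describing this polyhedron remains so when integer bounds are added. If moreover $f$ is even-valued, the polyhedron is described by cut and nonnegativity inequalities and is box-totally dual integral. Finally, in series–parallel graphs, a minimum cost cover within integer bounds can be found in polynomial time from an oracle for $f$, provided that $f$ does not take both values 0 and 1 on nonempty proper subsets of $V$. Without this proviso, the problem is NP-hard.

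**Keywords** Box-integrality · Total dual integrality · Survivable network · Proper function · Series–parallel graph

**Mathematics Subject Classification** 90C27 · 90C10 · 90C57

## 1 Introduction

A rational system $Ax\ge b$ is *totally dual integral* (TDI) if, for every integer cost vector with a finite minimum, the dual linear program has an integer optimal solution. Bounds on the variables usually destroy both primal and dual integrality. A polyhedron is *box-integer* if its intersection with every box having integer bounds is an integer polyhedron. It is *box-TDI* if it has a description that stays TDI under all rational bounds [6]. Integer box-TDI polyhedra are box-integer.

We study these properties for network design problems. A function $f:2^V\to\mathbb Z_+$ is *proper* [13,21] if $f(\emptyset)=0$, $f(S)=f(V\setminus S)$ for all $S$, and
$$f(S\cup S')\le\max\{f(S),f(S')\}\quad\text{for all disjoint }S,S'.$$
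A *cover* of $f$ in $G=(V,E)$ is a vector $x\in\mathbb Z_+^E$ with $x(\delta(S))\ge f(S)$ for all $S\subseteq V$. The convex hull of the covers is denoted by $P_f(G)$.

When $f$ equals $k$ on all nonempty proper subsets, the covers are the $k$-edge-connected spanning subgraphs. When $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$, they are the survivable networks with pairwise requirements $r$, including Steiner forests. Proper functions also model $T$-joins and point-to-point connections, and the maximum of two proper functions is proper.

For series–parallel graphs, these polyhedra have been studied one family at a time. Cornuéjols et al. [8] treated the constant 2, and Didi Biha and Mahjoub [9] every constant. Steiner versions with even connectivity appear in [1,10]. Kerivin and Mahjoub [15] treated $r_{uv}=\min\{r_u,r_v\}$ when all the types $r_v$ are even. On the dual side, Chen et al. [4] gave a box-TDI system for the constant 2, and Cornaz et al. [7] gave one for $T$-joins. Barbato et al. [2] proved that, for a constant $k\ge2$, the polyhedron is box-TDI exactly when the graph is series–parallel. On these graphs, polynomial algorithms are also known for types in $\{0,1,2\}$ [17] and for Steiner forests [3].

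**Contributions.** The theorem of [2] covers odd $k$, where cut inequalities no longer describe the polyhedron. Its proof uses the partition inequalities of [9], which are specific to constant requirements. Does integrality under bounds depend on the requirement, or only on the graph?

We prove that the graph alone suffices. If $G$ is series–parallel, then $P_f(G)$ is box-integer for every proper $f$, and every TDI system describing it stays TDI under integer bounds. Each of these properties characterizes series–parallel graphs (Theorem 4.2). Rational bounds cannot be allowed in general (Remark 4.3), but they can when $f$ is even-valued (Theorem 4.4).

The proof uses no description of $P_f(G)$, and we give none when $f$ takes odd values. It rests on a splitting theorem: in a series–parallel graph, the sum of two covers can be divided into two covers that differ by at most one on every edge (Theorem 3.1).

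The same construction gives an exact polynomial algorithm on series–parallel graphs, for every proper function that does not take both values 0 and 1 on nonempty proper subsets (Theorem 5.3). The function is given by an oracle, and all numbers are written in binary. If both values occur, the problem is NP-hard already on $K_{2,n}$.

Some ingredients are borrowed. The use of midpoints and of optimization in unit boxes comes from the theory of integral convexity [11]. Our rounding of pairs is the directed rounding of Tamura and Tsurumi [19]. Testing a proper function on the cuts of a tree is due to Gabow et al. [12]. Restricting a dynamic program to polynomially many partitions is used in [3] for an approximation scheme.

**Outline.** Section 2 contains definitions and preliminary results. Section 3 proves the splitting theorem, Sect. 4 its polyhedral consequences, and Sect. 5 the algorithmic results.

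## 2 Definitions and preliminary results

### 2.1 Graphs and combinatorial objects

Graphs are connected and loopless, and may have parallel edges. We assume $n=|V|\ge3$, the other cases being trivial. A *bond* is a minimal nonempty cut. A graph is *series–parallel* if it has no $K_4$-minor.

A *2-tree* is built from a triangle by repeatedly adding a vertex adjacent to both ends of an edge. It has $2n-3$ edges and $n-2$ triangles. A series–parallel graph can be *completed* to a 2-tree on the same vertices, in polynomial time, by merging parallel edges and adding edges [20].

Let $G$ be a 2-tree. The incidence graph of its edges and triangles is a tree $\mathcal T$. For an edge $e$ of a triangle $T$, deleting the link between $e$ and $T$ splits $\mathcal T$ in two. The edges of $G$ in the part containing $e$ form the *side* $N(e,T)$. The others form the *branch* $N(T,e)$. These two *networks* are *opposite*, and their terminals are the ends of $e$.

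The side $N(e,T)$ is the parallel composition of $e$ and the branches $N(T',e)$ with $T'\ne T$. For $T=\{e,g,g'\}$, the branch $N(T,e)$ is the series composition of the sides $N(g,T)$ and $N(g',T)$.

A *transversal* of a side $N(e,T)$ consists of $e$ and a transversal of each of its branches. A transversal of a branch is a transversal of one of its two sides. Thus transversals are the minimal cuts between the terminals. The union of transversals of two opposite networks is a bond, and every bond has this form. In particular, the edges of a bond and the triangles containing them induce a subtree of $\mathcal T$.

For $x\ge0$, let $a_x(N)$ be the least weight of a transversal of $N$. Let $\lambda_x(e)$ be the least weight of a cut separating the ends of $e$. Then
$$
\begin{aligned}
a_x(e,T)&=x_e+\sum_{T'\ni e,\,T'\ne T}a_x(T',e),\\
a_x(T,e)&=\min\{a_x(g,T),a_x(g',T)\},\\
\lambda_x(e)&=a_x(e,T)+a_x(T,e).
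\end{aligned}\tag{1}
$$

A *selection* is an injective map $\varphi$ assigning to each triangle one of its edges. Edges outside its image are *free*. Define recursively
$$C_e=\{e\}\cup\bigcup_{T\ni e,\ \varphi(T)\ne e}C_{\varphi(T)}.$$
The recursion moves away from $e$ in $\mathcal T$. If $e=\varphi(T)$, then $C_e$ is a transversal of $N(e,T)$. If $e$ is free, then $C_e$ is a bond.

**Lemma 2.1** *The free edges form a spanning tree whose fundamental cuts are the bonds $C_e$.*

*Proof* A free edge $e$ is the only free edge of $C_e$, so it lies in no circuit of free edges. There are $(2n-3)-(n-2)=n-1$ free edges. ∎

### 2.2 Box-integrality

A full row rank matrix is *equimodular* if its nonzero maximal minors all have the same absolute value.

**Theorem 2.2** [5] *For an integer polyhedron $P$, the following are equivalent:*

1. *$P$ is box-TDI.*
2. *$kP$ is box-integer for every positive integer $k$.*
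3. *Whenever a face of $P$ has affine hull $\{x:Mx=d\}$ with $M$ of full row rank, $M$ is equimodular.*

The integer points of a box-integer polyhedron form an integrally convex set. Hence the following is a special case of the discrete Fenchel duality of Murota and Tamura.

**Theorem 2.3** [16] *Let $P$ be a box-integer polyhedron, $B$ a box with integer or infinite bounds, and $c$ an integer vector. If $\min\{c^\top x:x\in P\cap B\}$ is finite, then for some integer vector $p$ it equals*
$$\min_{x\in P}(c-p)^\top x+\min_{x\in B}p^\top x.$$

### 2.3 Proper functions

Let $f$ be proper, and write $f(\delta(S))$ for $f(S)$. There are finitely many minimal covers, so $P_f(G)$ is an integer polyhedron. Its integer points are the covers.

**Lemma 2.4** *Let $K$ be a connected graph on $V$ and $\emptyset\ne S\subsetneq V$. Then $f(S)\le f(Y)$ for some $Y$ such that $\delta_K(Y)$ is a bond of $K$ contained in $\delta_K(S)$.*

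*Proof* Some component $X$ of $K[S]$ satisfies $f(X)\ge f(S)$. Some component $Y$ of $K\setminus X$ satisfies $f(Y)\ge f(V\setminus X)=f(X)$. ∎

In particular, $x$ is a cover if and only if it satisfies the fundamental cuts of its Gomory–Hu tree [12].

Let $G$ be a 2-tree and $r$ a positive integer. A bond $D$ is *$r$-active* if $f(D)\ge r$. Two transversals $D,D'$ of a network are *$r$-equivalent* if, for every transversal $D''$ of the opposite network, $D\cup D''$ is $r$-active exactly when $D'\cup D''$ is. Replacing a transversal by an equivalent one inside a larger transversal gives an equivalent transversal. We omit $r$ when it is fixed.

**Lemma 2.5** *Let $D,D'$ be transversals of the two sides of a branch. If $D\cup D'$ is not $r$-active, then they are $r$-equivalent transversals of the branch.*

*Proof* Let $D''$ be a transversal of the third side of the triangle. Deleting $D\cup D'\cup D''$ leaves three components, whose cuts are the three pairwise unions. As $f$ is proper, its largest value on these components is attained at least twice. ∎

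## 3 Splitting the sum of two covers

This section proves the splitting theorem. The difficulty is that an even split may have to waste connectivity. For instance, let a vertex with requirement $2h+1$ have two incident edges, each of total weight $2h+1$. The two edges must be rounded in opposite directions, and then each half carries only $h$ units through the vertex.

We record these losses in labels attached to the networks. We then round the labels consistently along $\mathcal T$, and verify the result on the fundamental cuts of a selection. Claim 3.6 treats the parity obstacle.

**Theorem 3.1** *Let $G$ be series–parallel, $f$ proper, and $y^1,y^2$ covers of $f$. There are covers $z^1,z^2$ with $z^1+z^2=y^1+y^2$ and $|z^1_e-z^2_e|\le1$ for all $e\in E$.*

*Proof* We may assume that $G$ is a 2-tree. Indeed, added edges get weight 0, and an even split of a merged edge is distributed by rounding its odd parallel edges alternately.

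**Pairs.** A pair $p\in\mathbb Z_+^2$ has *size* $|p|=p_1+p_2$ and *height* $\lfloor|p|/2\rfloor$. It is *balanced* if $|p_1-p_2|\le1$. It is *$h$-skew* if $|p|=2h$ and $p\ne(h,h)$. Let $\bar p$ be the balanced pair of size $|p|$ whose larger coordinate, if any, is in the same position as that of $p$. Then
$$\min_i(\bar p_i+\bar q_i)\ge\min_i(p_i+q_i).\tag{2}$$
This is clear if $\bar p+\bar q$ is balanced. Otherwise $p$ and $q$ have their smaller coordinates in the same position, and rounding does not decrease them. A *swap* is one of the two permutations of the coordinates.

**Labels.** Write $y_e=(y_e^1,y_e^2)$ and $a_y=(a_{y^1},a_{y^2})$. The label of a side is
$$\pi(e,T)=y_e+\sum_{T'\ni e,\,T'\ne T}\pi(T',e).$$
Let the two sides of a branch $N$ have labels $p,q$, with $|p|\le|q|$. In case of equality, assume $|p_1-p_2|\ge|q_1-q_2|$. The label of $N$ is
$$
\pi(N)=\begin{cases}
a_y(N)&\text{if }|p|\le1,\\
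(h,h)&\text{if }|p|=|q|=2h+1\ge3\text{ and }\bar p\ne\bar q,\\
p&\text{otherwise.}
\end{cases}
$$
The height $\eta(N)$ of a network is that of its label. By induction,
$$\pi(N)\ge a_y(N),\quad\text{with equality if }\eta(N)=0.\tag{3}$$
The height of a branch is the smaller height of its sides. The height of a side is at least the sum of the heights of its branches.

The height $\eta(T)$ of a triangle is the least height of its three sides. An edge $e$ is *low in $T$* if $\eta(e,T)=\eta(T)$, that is, if $\eta(e,T)\le\eta(T,e)$.

The *terms* at $e$ are $y_e$ and the labels $\pi(T,e)$. Their sum is denoted by $\pi(e)$. An edge $e$ is *thin* if some side $N(e,T)$ has height 0, or if its nonzero terms are three pairs of size 1. Thin edges lie only in triangles of height 0.

An edge $e$ is a *hinge of height $h\ge1$* between distinct triangles $T$ and $T'$ if, up to exchanging them, $e$ is low in $T$ and $\eta(T)=\eta(T',e)=h$. Then $\eta(T')=h$. The terms other than $\pi(T,e)$ and $\pi(T',e)$ form the *remainder* of the hinge. They have total size at most 1.

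**Rounding.** Given a swap $\sigma_e$ for each edge and $\sigma_T$ for each triangle, set
$$z_e=(z_e^1,z_e^2)=\sigma_e\bar y_e,\qquad \zeta(T,e)=\sigma_T\bar\pi(T,e),$$
$$\zeta(e)=z_e+\sum_{T\ni e}\zeta(T,e),\qquad \zeta(e,T)=\zeta(e)-\zeta(T,e).$$

**Claim 3.1** *The swaps can be chosen so that the following hold.*

(a) *If $e$ is thin, then $\sigma_T=\sigma_e$ for all $T\ni e$.*

(b) *If $e\in T$ is not thin, then $\zeta(e,T)\ge(1,1)$. Moreover, $\zeta(e,T)=\sigma_T\bar\pi(e,T)$ if $e$ is low in $T$, and $\zeta(e,T)\ge\zeta(T,e)$ otherwise.*

(c) *If $e$ is not thin and is low in no triangle, then $\zeta(e)$ is balanced.*

(d) *Let $e$ be a hinge of height $h$ between $T$ and $T'$, with neither $\pi(T,e)$ nor $\pi(T',e)$ being $h$-skew. Then $\sigma_T=\sigma_{T'}$. This is also the swap of the nonzero term of the remainder, if there is one.*

*Proof* The conditions at $e$ involve only $\sigma_e$ and the $\sigma_T$ with $T\ni e$. They are preserved when all these swaps are reversed. Since $\mathcal T$ is a tree, it suffices to satisfy them at each edge separately. This is trivial at a thin edge, so assume that $e$ is not thin.

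*Case 1: $e$ is low in $T$ and is not a hinge.* Let $h=\eta(T)\ge1$. Round the odd terms of $\pi(e,T)$ in alternate directions. Then $\zeta(e,T)$ is balanced, and we choose $\sigma_T$ as (b) requires. Every other $T'\ni e$ has $\eta(T',e)<h$. Hence $e$ is not low in $T'$, and
$$\zeta(e,T')\ge\zeta(T,e)\ge(h,h)\ge\zeta(T',e).$$

*Case 2: $e$ is a hinge of height $h$ between $T$ and $T'$, and is low in $T$.* The other triangles satisfy (b) as in Case 1.

If the remainder is zero, take $\sigma_T=\sigma_{T'}$. This gives the equality in (b) for both triangles. If $e$ is not low in $T'$, then also $\zeta(e,T')\ge(h+1,h+1)\ge\zeta(T',e)$.

Otherwise $\zeta(T',e)=(h,h)$ for either choice of $\sigma_{T'}$. Give any swap $\tau$ to the nonzero term of the remainder, and choose $\sigma_T$ by (b). If $e$ is low in $T'$, then $\zeta(T,e)=(h,h)$, and we choose $\sigma_{T'}$ by (b). If not, take $\sigma_{T'}=\tau$, and note that $\zeta(e,T')\ge(h,h)$. A swap chosen by (b) equals $\tau$ when the other triangle contributes the label $(h,h)$. This gives (d).

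*Case 3: $e$ is low in no triangle.* Let $\Lambda=|\pi(e)|$. A branch label of size $\alpha$ satisfies $\Lambda\ge2\alpha+2$, unless $\alpha$ is odd and $\Lambda=2\alpha+1$. Since $e$ is not thin, there are at most two such exceptional branches. If there are two, there are exactly three odd terms.

We can therefore round the terms so that $\zeta(e)$ is balanced and every exceptional branch is rounded in the same direction as $\zeta(e)$. An exceptional branch then has $\zeta(e,T)=(\frac{\alpha+1}2,\frac{\alpha+1}2)$. Any other has $\zeta(e)\ge(\alpha+1,\alpha+1)$. In both cases (b) holds. ∎

Fix such swaps. Minima of pairs are taken coordinatewise. For $\eta(T)\ge1$, let $m(T)$ be the minimum of $\zeta(g,T)$ over the edges $g$ that are low in $T$. By (b) and the definition of the labels, if $\eta(T,e)=\eta(T)$, then $\zeta(T,e)$ is the same minimum restricted to $g\ne e$. Using (b) again,
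$$m(T)=\min\{\zeta(e,T),\zeta(T,e)\}\quad\text{for every }e\in T.\tag{4}$$

**Claim 3.2** *Let $e\in T$. If $\eta(T)\ge1$, then $a_z(e,T)\ge m(T)$. If $\eta(T)=0$, then $a_z(e,T)\ge\sigma_T\min\{a_y(e,T),(1,1)\}$. If $e$ is not thin, then $a_z(e,T)\ge(1,1)$.*

*Proof* Use induction on the size of $N(e,T)$. For thin $e$, the claim follows from (a), (1), and $\bar y_e\ge\min\{y_e,(1,1)\}$.

Let $e$ be not thin, and consider another triangle $T'\ni e$. If $\eta(T')=0$, then $\eta(T',e)=0$, so induction and (3) give $a_z(T',e)\ge\zeta(T',e)$. Otherwise, induction and (4) give
$$a_z(T',e)\ge\min\{\zeta(e,T'),\zeta(T',e)\}.$$
Thus, in each coordinate, $a_z(e,T)$ is at least $\zeta(e,T)$ or at least some $\zeta(e,T')$. Since $\zeta(e,T')\ge\zeta(T,e)$, the claim follows from (b) and (4). ∎

We now consider $z^1$. The argument for $z^2$ is the same.

**Claim 3.3** *There is a selection $\varphi$ such that $\varphi(T)$ is low in $T$, and $\zeta_1(\varphi(T),T)=m_1(T)$ whenever $\eta(T)\ge1$. Every free edge $e$ then satisfies*
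$$\lambda_{z^1}(e)\ge\zeta_1(e)\ge\max\Big\{\sum_{T\ni e}\eta(T),\ 2\max_{T\ni e}\eta(T)\Big\}.\tag{5}$$
*If $e$ is free and thin, then $|\pi(e)|\le3$.*

*Proof* Call the edges allowed for $\varphi(T)$ the candidates of $T$. Suppose that $e$ is a candidate of both $T$ and $T'$. Then
$$\eta(T,e)\le\eta(e,T')\le\eta(T',e)\le\eta(e,T)\le\eta(T,e),$$
so both triangles have another low edge. If their height is positive, then also
$$\zeta_1(T,e)\le\zeta_1(e,T')\le\zeta_1(T',e)\le\zeta_1(e,T).$$
In either case $T$ has a candidate other than $e$, and so does $T'$. Root $\mathcal T$ at an edge, and let each triangle select a child candidate whenever it has one. This map is injective.

Let $e$ be free and $T\ni e$. Then $\eta(T,e)=\eta(T)$, and $\zeta_1(T,e)=m_1(T)$ if $\eta(T)\ge1$. Claim 3.2 and (3) give $a_{z^1}(T,e)\ge\zeta_1(T,e)$. This proves the first inequality of (5), and (4) gives the second. If $e$ is also thin, all its branches have height 0, which gives $|\pi(e)|\le3$. ∎

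So far we have not used that $y^1$ and $y^2$ are covers. Fix $r\ge2$. For a transversal $D$ of a network $N$, let $\omega_i(D)$ be the least $y^i$-weight of an $r$-equivalent transversal. Call $D$ *cheap* if $\omega_i(D)\le\pi_i(N)$ for $i=1,2$. Call it *light* if, in every branch that it crosses, it uses a side of smallest height.

Suppose that an active bond consists of an edge set $F$ and transversals $D_1,\dots,D_t$ of disjoint networks. Replacing these one at a time keeps the bond active, so
$$y^i(F)+\sum_s\omega_i(D_s)\ge r\quad\text{for }i=1,2.\tag{6}$$

**Claim 3.4** *If $r\ge2\eta(N)+2$, then every light transversal of $N$ is cheap.*

*Proof* Use induction. For a side, add the bounds for its branches. Let $N$ be a branch of height $h$ whose sides have labels $p$ and $q$. Let the light transversal $D$ lie in the first side, where it is cheap.

Suppose $h=0$. If $\pi_i(N)<p_i$, then $p_i=1$ and the other side has a transversal $D'$ with $y^i(D')=0$. By (6), $D\cup D'$ is not active. By Lemma 2.5, $\omega_i(D)=0$ in $N$.

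Suppose $h\ge1$. If the other side has larger height, then $\pi(N)=p$. Otherwise take a light transversal $D'$ of that side. Since $|p|+|q|\le4h+2<2r$, the bond $D\cup D'$ is not active. By Lemma 2.5, $\omega_i(D)\le\min\{p_i,q_i\}\le\pi_i(N)$ in $N$. ∎

Now let $e$ be a free edge with $\zeta_1(e)<r$, and let $h=\max_{T\ni e}\eta(T)$. By (5), $r\ge2h+1$.

**Claim 3.5** *If $r\ge2h+2$, then $C_e$ is not active.*

*Proof* The parts of $C_e$ in the branches at $e$ are light, hence cheap. By (6), it suffices to show $\min_i\pi_i(e)<r$. If $e$ is thin, this follows from $|\pi(e)|\le3$. Otherwise $\min_i\pi_i(e)\le\zeta_1(e)$. This follows from (b) and (2) if $e$ is low in some triangle, and from (c) if it is not. ∎

**Claim 3.6** *If $r=2h+1$, then $C_e$ is not active.*

*Proof* Here $h\ge1$ and $\zeta_1(e)=2h$. A *chain* is a path $g_0,T_1,g_1,\dots,T_k,g_k$ of $\mathcal T$, with $k\ge1$ and all its triangles of height $h$, such that:

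- the *end sides* $N(g_0,T_1)$ and $N(g_k,T_k)$ have height $h$ and $\zeta_1$-value $h$, and each comes with a cheap transversal;
- each inner edge $g_s$ is a hinge between $T_s$ and $T_{s+1}$ whose rounded remainder has first coordinate 0, and each branch of this remainder comes with a cheap transversal.

These transversals and the inner edges form the *bond* of the chain.

We first show that $C_e$ is the bond of a chain. The edge $e$ is not thin. If it were low in no triangle, (c) would give $|\pi(e)|\le4h+1$, making it low in a triangle of height $h$. So $e$ is low in some $T$, and necessarily $\eta(T)=h$. By (4), both $N(e,T)$ and $N(\varphi(T),T)$ have height $h$ and $\zeta_1$-value $h$.

Follow $C_e$ into either of these sides. If the side has no branch of height $h$, its part of $C_e$ is cheap by Claim 3.4, and we stop. Otherwise its edge is a hinge leading to a triangle $T'$. The branch of $T'$ accounts for the whole $\zeta_1$-value $h$, and we continue with $N(\varphi(T'),T')$. This produces the chain.

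Call a network *skew* if its label is $h$-skew. Every skew side has a cheap transversal. Indeed, if all its branches have height less than $h$, use Claim 3.4. Otherwise one branch carries its whole label, and inherits it from a smaller skew side, so induction applies. By (b), a skew side of a triangle of height $h$ can thus serve as an end side.

Suppose that some chain has an active bond, and take one with $k$ minimum. If $k=1$, no end side is skew. Otherwise the two labels would have total size at most $4h+1<2r$, contradicting (6).

Let $k\ge2$. Suppose that the third side of some $T_s$, the one off the path, is skew. By Lemma 2.5, a cheap transversal of it forms an active bond with one of the two parts of the chain at $T_s$. For $1<s<k$ this gives a shorter chain, which is impossible. For $s=1$, minimality shows that we may replace the first end side by this third side.

Consequently, if either side of $N(T_1,g_1)$ is skew, we may assume that the end side is skew and has the same label as $N(T_1,g_1)$. Then $N(g_1,T_2)$ has height $h$ and $\zeta_1$-value $h$, and its part of the bond is cheap. It can serve as the end side of a shorter chain, a contradiction. The same holds at $T_k$.

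Hence no end side and no third side is skew. By induction from both ends of the path, no branch $N(T_s,g_s)$ or $N(T_{s+1},g_s)$ at an inner edge is skew.

For every $k\ge1$, condition (d) now shows that the triangles of the chain and the nonzero terms of its remainders all have the same swap. Let $j$ be the coordinate that this swap moves to the first position. Each remainder has $j$-th coordinate 0. Each end label is not skew and has rounded $j$-th coordinate $h$, so its $j$-th coordinate is at most $h$. By (6), $r\le2h$, a contradiction. ∎

Claims 3.5 and 3.6 hold for every $r\ge2$ exceeding $\zeta_1(e)$. With (5), they give
$$f(C_e)\le\max\{1,\lambda_{z^1}(e)\}\quad\text{for every free edge }e.\tag{7}$$
Apply Lemma 2.4 to the tree of free edges. It yields $f(S)\le\max\{1,z^1(\delta(S))\}$ for all $S$.

It remains to show $f(S)=0$ when $z^1(\delta(S))=0$. By Lemma 2.4, we may assume that $D=\delta(S)$ is a bond. By Claim 3.2, all its edges are thin. Since they induce a subtree of $\mathcal T$ together with their triangles, (a) gives them a common swap. Thus $y^j(D)=0$ for some $j$, and $f(D)=0$. Therefore $z^1$ is a cover. ∎

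## 4 Box-integrality of $P_f(G)$

In this section we derive the polyhedral results. We begin with necessity, which uses the four points of [2, Lemma 3.1].

**Lemma 4.1** *If $G$ has a $K_4$-minor and $f$ equals 2 on all nonempty proper subsets, then $P_f(G)$ is not box-integer.*

*Proof* Partition $V$ into connected sets $V_1,\dots,V_4$, with an edge $e_{ij}$ between any two of them. Let $x$ be 2 inside these sets, 1 on $e_{14},e_{24},e_{34}$, $\frac12$ on $e_{12},e_{13},e_{23}$, and 0 elsewhere. On the edges $e_{ij}$, it is the average of the three Hamiltonian circuits of $K_4$ and the doubled star centered at $V_4$. Hence $x\in P_f(G)$.

A cover agreeing with $x$ on its integer coordinates uses at least two of $e_{12},e_{13},e_{23}$. Since $x$ has total $\frac32$ on these edges, it is not a convex combination of such covers. ∎

**Theorem 4.2** *For a connected graph $G$, the following are equivalent:*

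1. *$G$ is series–parallel.*
2. *$P_f(G)$ is box-integer for every proper function $f$.*
3. *For every proper $f$, every TDI system describing $P_f(G)$ remains TDI when bounds $\ell\le x\le u$ with integer or infinite components are added.*

*Proof* Assume 1, and let $x\in P_f(G)$ be rational. Write $x$ as the average of covers $y^1,\dots,y^t$, with $\sum_s\|y^s\|^2$ minimum for this $t$. If two of them differ by at least 2 on some edge, Theorem 3.1 decreases this sum. Hence all of them lie between $\lfloor x\rfloor$ and $\lceil x\rceil$, and 2 follows. Conversely, 2 implies 1 by Lemma 4.1.

Assume 2. Let $c$ be an integer cost with finite minimum on the intersection of $P_f(G)$ and the box, and take $p$ as in Theorem 2.3. The TDI system has an integer optimal dual solution for $c-p$. Use the positive and negative parts of $p$ as multipliers of the lower and upper bounds. Together they form an integer optimal dual solution for $c$, which proves 3.

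Finally, an integer polyhedron has a TDI description with integer data, and such systems describe integer polyhedra [18, Chap. 22]. Thus 3 implies 2. ∎

**Remark 4.3** For series–parallel $G$, the polyhedron $P_f(G)$ need not be box-TDI. Take an edge $st$ and three paths $sv_it$, with requirements $r_{st}=1$ and $r_{sv_i}=2$. On the face defined by $x(\delta(v_i))=2$ for $i=1,2,3$, every cover satisfies
$$2x_{st}+\sum_i x_{v_it}\ge2.$$
Four affinely independent covers attain equality: one uses $st$, and the others use two of the edges $v_it$. The matrix of these four equations has maximal minors of absolute values 1 and 2. By Theorem 2.2, the polyhedron is not box-TDI.

For even requirements, the construction of Sect. 3 also gives a description.

**Theorem 4.4** *If $G$ is series–parallel and $f$ is proper and even-valued, then $P_f(G)$ is a box-TDI polyhedron described by*
$$x(\delta(S))\ge f(S)\ \text{ for all }S\subseteq V,\qquad x\ge0.\tag{8}$$

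*Proof* We show that every cover $w$ of $2f$ is the sum of two covers of $f$. Apply the construction of Sect. 3 to $y^1=w$ and $y^2=0$. Claims 3.1–3.3 hold, and all labels have second coordinate 0. Inequality (6) holds for $i=1$ with $2r$ in place of $r$. This is enough for the proof of Claim 3.4.

Let $e$ be free, let $r>\zeta_1(e)$ be even, and let $h=\max_{T\ni e}\eta(T)$. By (5), $r\ge2h+2$. We have $|\pi(e)|<2r$, because this size is:

- at most 3 if $e$ is thin;
- at most $4h+2$ if $e$ is low in some triangle;
- at most $2\zeta_1(e)+1$ otherwise.

Hence $C_e$ is not $r$-active. Since $f$ is even-valued, $f(C_e)\le\zeta_1(e)\le\lambda_{z^1}(e)$. By Lemma 2.4, $z^1$ is a cover, and so is $z^2$.

If $x$ satisfies (8) and $2^jx$ is integer, repeated splitting gives $x\in P_f(G)$. Such points are dense among the solutions of (8), so (8) describes $P_f(G)$. It follows that $kP_f(G)=P_{kf}(G)$ for all positive integers $k$. Theorems 4.2 and 2.2 complete the proof. ∎

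## 5 Optimizing over $P_f(G)$

Call $f$ *admissible* if it does not take both values 0 and 1 on nonempty proper subsets of $V$. We first show that some restriction is needed.

**Proposition 5.1** *Finding a minimum size cover of a $\{0,1\}$-valued proper function is NP-hard on the graphs $K_{2,n}$.*

*Proof* Take an instance $b_1,\dots,b_n$ of Partition, with positive entries of sum $2B$. Give these weights to the $n$ vertices of one class, and weight $-B$ to the two others. Let $f(S)=1$ if $S$ has nonzero weight, and $f(S)=0$ otherwise. This function is proper. A cover with $n$ edges attaches each of the $n$ vertices to exactly one of the two others, so it exists exactly when the instance is solvable. ∎

For admissible functions we use local search. The two halves obtained by splitting the sum of the current cover and an optimal one have fundamental cuts with short descriptions. Dynamic programming finds the best cover having such descriptions, and so halves the optimality gap.

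**Lemma 5.2** *Let $G$ be series–parallel and $f$ an admissible proper function given by an evaluation oracle. Let $\ell,u$ be integer vectors with $0\le\ell\le u\le\ell+\mathbf1$. For any rational cost $c$, one can find in polynomial time a minimum cost cover in $[\ell,u]$, or decide that none exists.*

*Proof* We may assume that $c$ is integer. If $u$ is not a cover, the box contains none. Otherwise, start from $y=u$. It suffices to show how to find, from any cover $y$ in the box, a cover in the box with at most half its optimality gap.

Let $M=|E|$, and complete $G$ to a 2-tree. Added edges are fixed to 0. The cost of a value on a merged edge is that of its cheapest distribution.

In each branch, choose a *default side* minimizing $a_y$. These choices define a *default transversal* of each network $N$, of $y$-weight $a_y(N)$. A transversal *deviates* at a branch if it crosses the other side. Its *width* is the number of inclusionwise minimal branches at which it deviates. These branches determine it, so a network has $O(n^5)$ transversals of width at most 5. The same holds for bonds with a distinguished edge, by adding the widths in the branches at that edge.

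Define the *$r$-reduction* $R_r(D)$ of a transversal recursively. In a side, reduce the part in each branch. In a branch, first reduce $D$ within its side, obtaining $D'$. If this side is not the default one and $D'$ forms a bond that is not $r$-active with the default transversal, return the default transversal. Otherwise return $D'$. This operation is idempotent. By Lemma 2.5, its output is $r'$-equivalent to $D$ for all $r'\ge r$.

Given an integer vector $x$ in the box and a selection $\varphi$, define thresholds by
$$\rho_e=1+\max\{1,\lambda_x(e)\}\ \text{ for free }e,\qquad \rho_{\varphi(T)}=\min\{\rho_g:g\in T,\ g\ne\varphi(T)\}.$$
Viewing $A_{\varphi(T)}$ as a transversal of $N(T,e)$, also define
$$A_e=\{e\}\cup\bigcup_{T\ni e,\ \varphi(T)\ne e}R_{\rho_e}(A_{\varphi(T)}).$$
By induction, $f(A_e)<\rho_e$ if and only if $f(C_e)<\rho_e$, for every free edge $e$.

Say that $\varphi$ *certifies* $x$ if every $A_e$ has width at most 5 and every free edge satisfies $f(A_e)<\rho_e$. If $f$ takes the value 1, we also require $\lambda_x(e)\ge1$ for all free edges. A certified vector satisfies $f(C_e)\le\lambda_x(e)$ for all free $e$, so it is a cover by Lemma 2.4.

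**Claim 5.1** *Let $y^1=y$, and let $y^2$ be a cover in the box. The vectors $z^1,z^2$ constructed in Theorem 3.1 are certified.*

*Proof* Consider $z^1$ and the selection of Claim 3.3. By (7), $f(A_e)<\rho_e$ for free $e$. If $f$ takes the value 1, then it is positive on all nonempty proper subsets, so $\lambda_{z^1}(e)\ge1$.

It remains to bound the width of $A_g$ for each edge $g$. Choose a free edge $e$ with $C_g\subseteq C_e$ and $\rho_e=\rho_g$, and call this value $\rho$.

Suppose $\rho\ge3$, and consider a minimal branch at which $A_g$ deviates. The side $N$ that it uses is selected and is crossed by $C_e$. Since the deviation survived the $\rho$-reduction, the default transversals of the two sides form a $\rho$-active bond. As $y$ is a cover and $N$ is not the default side, $a_y(N)\ge\rho/2$. By (3),
$$\eta(N)\ge\lfloor(\rho+1)/4\rfloor\ge\rho/6.$$
These sides $N$ are pairwise disjoint. Since the parts of $C_e$ are light, their heights sum to at most $\sum_{T\ni e}\eta(T)$, which is less than $\rho$ by (5). Thus there are at most five of them.

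Suppose $\rho=2$. By (5), all branches at $e$ have height 0. By Claim 3.3 or (c), $|\pi(e)|\le3$. All thresholds on $C_e$ equal 2. It therefore suffices to prove the following: for a light transversal $D$ of a network $N$ of height 0, $R_2(D)$ has $y$-weight $a_y(N)$ and width at most $a_y(N)$.

This follows by induction. Both quantities add in a side. In a branch, the only case to check is that a deviation survives. Then two transversals of $y$-weight at most 1 form a 2-active bond. Both have weight 1, and the width is 1. ∎

**Claim 5.2** *A minimum cost certified vector can be found in polynomial time.*

*Proof* We use dynamic programming on $\mathcal T$. A state of an edge $e$ consists of $\lambda_x(e)$, $\rho_e$, the triangle selecting $e$ if any, and $A_e$. A state of a triangle consists of its three values $a_x(e,T)$ and the states of its edges.

Over the box, each quantity in (1) ranges over at most $M+1$ consecutive integers. Each threshold has the form $1+\max\{1,\lambda_x(g)\}$ for some edge $g$. Hence there are polynomially many states.

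The conditions defining $\varphi$, $\rho$, the sets $A_e$ and certification each involve a single node of $\mathcal T$ or two adjacent nodes. The same holds for the last two equations of (1). What remains is
$$x_e=\lambda_x(e)-\sum_{T\ni e}a_x(T,e),$$
which determines the cost of $e$ and whether its bounds hold. It is handled by processing the triangles at $e$ one at a time and storing the partial sum, which has polynomially many values. Since (1) has a unique solution for each $x$, consistent choices of states correspond exactly to certified pairs $(x,\varphi)$. ∎

Take $y^2$ optimal in Claim 5.1. One of $z^1,z^2$ costs at most the average of the costs of $y$ and $y^2$. Hence Claim 5.2 halves the gap, which is initially at most $\|c\|_1$. ∎

Box-integrality now removes the restriction on the bounds.

**Theorem 5.3** *Let $G$ be series–parallel and $f$ an admissible proper function given by an evaluation oracle. Given rational costs $c$ and integer bounds $0\le\ell\le u$, one can find a minimum cost cover in $[\ell,u]$, or decide that none exists. The running time is polynomial in the binary size of $G,c,\ell,u$ and of the values of $f$.*

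*Proof* Assume that $c$ is integer and that $u$ is a cover. Let $Q=P_f(G)\cap[\ell,u]$. By Theorem 4.2, a point $x$ of the box belongs to $Q$ if and only if it is a convex combination of covers in $[\lfloor x\rfloor,\lceil x\rceil]$. Lemma 5.2 and the equivalence of optimization and separation [14, Theorem 6.4.9] decide this in polynomial time.

If $u-\chi^e\notin Q$, then $x_e=u_e$ on $Q$, and we fix this coordinate. In the remaining coordinates, $Q$ contains the simplex with vertices $u$ and $u-\chi^e$. Thus we know a ball inside $Q$ and a ball containing it. For such a convex body, a membership oracle allows linear optimization to any precision $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$ [14, Sect. 4.3].

If $x$ is within distance $\varepsilon$ of $Q$, then $\min\{u,x+\varepsilon\mathbf1\}\in Q$. We therefore obtain a point of $Q$ whose cost exceeds the optimum by less than 1. By box-integrality, the unit box around it contains a cover that costs no more. This cover is optimal, and Lemma 5.2 finds such a cover. ∎

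Theorem 4.2 reduces the description of the polytopes with integer bounds to that of $P_f(G)$, but does not provide the latter.

**Open Problem 5.4** Find an explicit TDI system describing $P_f(G)$ for series–parallel graphs and arbitrary pairwise requirements.
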